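# Sparse Matrix-Based Random Projection: Sharp Distribution-Free Limits on the Gain from Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask by how much a sparse $\{0,\pm1\}$ random projection can exceed a denser one in expected $\ell_1$ distance, when the data distribution is unrestricted. For data with i.i.d. integrable entries, we prove that $k$ nonzero entries per row beat any larger number by a factor of at most $\sqrt{1+1/k}$. This factor is attained for every odd $k$. Equivalently, every symmetric random walk satisfies $\mathbb E|S_k|/\sqrt{k+1}\le \mathbb E|S_l|/\sqrt l$ for $k<l$. For even $k$, the best factor is $1+(1+o(1))/(12k)$. We then remove the data model: the factor $\sqrt{1+1/k}$ holds for every fixed pair of points, provided the rows fill at most a small fixed fraction of the coordinates. For matrices with independent entries and density at most $1/3$, the expected distance between any two distinct points strictly increases with the density. The same argument shows that $t^{-p/2}\mathbb E|X_t|^p$ is nondecreasing for every symmetric Lévy process and every $0<p<2$.

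## 1 Introduction

Sparse sign matrices are inexpensive substitutes for Gaussian matrices in random projection (Achlioptas, 2003; Li et al., 2006). Under the usual scaling, the expected squared $\ell_2$ distance between projected points does not depend on the sparsity, but the expected $\ell_1$ distance does. Anonymous (n.d.) proposed the latter as a criterion for choosing the number $k$ of nonzero entries per row. That work computes it for two-point and Gaussian mixture data, and finds that a very sparse matrix sometimes gives a larger distance than every denser one. This raises the question we answer here: *over all possible data, how large can the advantage of the sparser matrix be?*

For i.i.d. data, the question compares $\mathbb E|S_k|/\sqrt k$ with $\mathbb E|S_l|/\sqrt l$ along a symmetric random walk. Earlier results are of three kinds. The first kind compares a sum with a single summand. This includes the sharp Khinchin inequality (Szarek, 1976), the optimal form of Hornich's bounds (Mattner, 2003), and the inequality of Havrilla & Tkocz (2020) for laws with a large atom at zero. The case $k=1$ of our question is therefore known. The second kind gives monotonicity for special laws: uniform laws, Gaussian scale mixtures, and laws with suitable Fourier convexity (Latała & Oleszkiewicz, 1995; Eskenazis et al., 2018; Malliaris, 2025). The third kind covers all laws and all $k<l$, but loses a constant factor, as in the estimates of Klass (1980). We know of no earlier comparison, uniform over all laws, whose factor tends to $1$. Berry–Esseen bounds cannot supply one, since the central limit theorem is not uniform in the law.

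Our analysis starts from the Fourier formula used by Haagerup (1981). Like Nazarov & Podkorytov (2000), we study the level sets of the characteristic function. These sets obey a sumset inclusion of the kind exploited by Halász (1977). We combine it with the one-dimensional case of the complemented Brunn–Minkowski inequality of Milman & Rotem (2014). The contributions are as follows:

- For i.i.d. data, we determine the largest gain exactly for odd $k$, and to first order in $1/k$ for even $k$.
- For arbitrary data, we prove the same sharp bound over a range of sparsities linear in the dimension.
- For the sparse matrices of Achlioptas and Li et al., we prove exact monotonicity in the density. We also obtain monotonicity of the normalized moments of symmetric Lévy processes.

## 2 Problem Formulation

Let $\boldsymbol h,\boldsymbol h'\in\mathbb R^n$ be two data points, and put $\boldsymbol x=\boldsymbol h-\boldsymbol h'$. After projection by $\boldsymbol R\in\mathbb R^{m\times n}$, their $\ell_1$ distance is $\|\boldsymbol{Rx}\|_1$.

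**Notation.** The $\varepsilon_i$ are independent uniform signs, and $a_\pm=\max(\pm a,0)$. Matrices are independent of the data. All proofs are in Appendix A.

### 2.1 The distribution of sparse matrices

**Definition 1** ($k$-sparse matrix; Anonymous, n.d.). Each row is supported on a uniformly random set of $k$ coordinates, where it has independent uniform signs multiplied by $\sqrt{n/(mk)}$.

**Definition 2** (matrix of density $s$). The entries are independent. Each is $0$ with probability $1-s$, and $\pm1/\sqrt{ms}$ with probability $s/2$ each.

Achlioptas's sparse matrix has $s=1/3$. The very sparse matrices of Li et al. have smaller $s$.

### 2.2 The $\ell_1$ distance comparison model

Write $L_k=\mathbb E\|\boldsymbol{Rx}\|_1$ for a $k$-sparse matrix. If $\pi$ is a uniform random permutation, then

$$L_k=\sqrt{mn}\,\frac{F_k}{\sqrt k},\qquad F_k=\mathbb E\Big|\sum_{i=1}^k\varepsilon_ix_{\pi(i)}\Big|.\tag{1}$$

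We seek the largest possible value of $L_k/L_l$ for $k<l$.

## 3 The $\ell_1$ Distance Comparison with I.I.D. Data

### 3.1 Theoretical analysis

**Theorem 1.** *Let $\boldsymbol x$ have i.i.d. entries with $0<\mathbb E|x_1|<\infty$, and let $1\le k<l\le n$.*

*(P1) We have $L_k\le\sqrt{1+1/k}\;L_l$. Equality holds if $k$ is odd, $l=k+1$ and $|x_1|$ is constant.*

*(P2) If $k$ is even, then $L_k\le\sqrt{1+1/(3k)}\;L_l$. The best factor valid for all laws, $l$ and $n$ is $1+(1+o(1))/(12k)$ as $k\to\infty$.*

*(P3) If the $2n$ entries of $\boldsymbol h,\boldsymbol h'$ are i.i.d., then $L_k\le\sqrt{1+1/(6k)}\;L_l$ for every $k$. The best factor in this class is $1+(1+o(1))/(24k)$.*

**Remarks on Theorem 1:**

- The two families studied by Anonymous (n.d.) turn out to be extremal among all distributions. A two-point law attains P1, and narrow two-component Gaussian mixtures give the constants $1/12$ and $1/24$.
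- The variance may be infinite. When it is finite, letting $l\to\infty$ shows that the same factors bound the gain over a Gaussian matrix with the same entry variance, in the limit $n\to\infty$.

### 3.2 Numerical analysis

The table evaluates the bounds of Theorem 1, rounded upward.

| $k$ | 1 | 2 | 3 | 10 | 11 | 30 |
|---|---|---|---|---|---|---|
| P1 or P2 | 1.415 | 1.081 | 1.155 | 1.017 | 1.045 | 1.006 |
| P3 | 1.081 | 1.041 | 1.028 | 1.009 | 1.008 | 1.003 |

For two samples from one i.i.d. source, a matrix with at least ten nonzero entries per row thus never gains one percent over a denser matrix.

## 4 The $\ell_1$ Distance Comparison with Arbitrary Data

We now fix $\boldsymbol x$, so that the matrix is the only source of randomness.

### 4.1 Theoretical analysis for $k$-sparse matrices

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for every $\boldsymbol x\in\mathbb R^n$ and all $1\le k<l\le c_0n$,*

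$$L_k\le\sqrt{1+1/k}\;L_l .$$

**Remarks on Theorem 2:**

- By averaging, the bound holds for integrable random data with any dependence between coordinates. It is attained at $\boldsymbol x=(1,\dots,1)$ for odd $k$ and $l=k+1$.
- A restriction on $l/n$ is necessary. For $\boldsymbol x=(1,1,0,\dots,0)$ and $k/n\to s$, we have $L_k/\sqrt m\to(2-s)\sqrt s$, which decreases for $s>2/3$. Hence $c_0\le2/3$. Our proof gives a very small $c_0$, which we have not optimized.

### 4.2 Theoretical analysis for matrices with independent entries

**Theorem 3.** *Let $0<p<2$.*

*(P4) For every $\boldsymbol x\ne0$ and $\boldsymbol R$ of density $s$, the quantity $\mathbb E\|\boldsymbol{Rx}\|_p^p$ is strictly increasing in $s\in(0,1/3]$.*

*(P5) For every real symmetric Lévy process with $\mathbb E|X_1|^p<\infty$, the quantity $t^{-p/2}\mathbb E|X_t|^p$ is nondecreasing in $t>0$.*

**Remarks on Theorem 3:**

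- The two matrix models behave differently. With a fixed number of nonzero entries per row, sparsity can increase the distance. With independent entries of density at most $1/3$, it cannot do so for any data.
- For $p=1$, the example above shows that $1/3$ cannot be replaced by a number larger than $2/3$. In P5, Brownian motion makes the quantity constant.

## 5 Conclusion

In the ranges considered, the largest relative gain in expected $\ell_1$ distance from using $k$ nonzero entries per row is of order $1/k$. The gain disappears when the entries are sampled independently with density at most $1/3$. These results concern the distance criterion and make no claim about classification accuracy. We have not determined the exact factors in P2 and P3 at finite $k$, or the largest admissible densities in Theorems 2 and 3.

## References

D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 66:671–687, 2003.

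Anonymous. The sparse matrix-based random projection: An analysis of matrix sparsity for classification. Manuscript under review, n.d.

A. Eskenazis, P. Nayar, and T. Tkocz. Gaussian mixtures: entropy and geometric inequalities. *Ann. Probab.*, 46:2908–2945, 2018.

U. Haagerup. The best constants in the Khintchine inequality. *Studia Math.*, 70:231–283, 1981.

G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 8:197–211, 1977.

A. Havrilla and T. Tkocz. Sharp Khinchin-type inequalities for symmetric discrete uniform random variables. arXiv:1912.13345, 2020.

M. J. Klass. Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. *Ann. Probab.*, 8:350–367, 1980.

R. Latała and K. Oleszkiewicz. A note on sums of independent uniformly distributed random variables. *Colloq. Math.*, 68:197–206, 1995.

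P. Li, T. J. Hastie, and K. W. Church. Very sparse random projections. In *Proc. ACM SIGKDD*, 2006.

A. Malliaris. Monotonicity of functionals associated to product measures via their Fourier transform and applications. arXiv:2504.06172, 2025.

L. Mattner. Mean absolute deviations of sample means and minimally concentrated binomials. *Ann. Probab.*, 31:914–925, 2003.

E. Milman and L. Rotem. Complemented Brunn–Minkowski inequalities and isoperimetry for homogeneous and non-homogeneous measures. *Adv. Math.*, 262, 2014. arXiv:1308.5695.

F. L. Nazarov and A. N. Podkorytov. Ball, Haagerup, and distribution functions. *Oper. Theory Adv. Appl.*, 113:247–267, 2000.

S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 58:197–208, 1976.

## A Appendix

### A.1 Auxiliary lemmas

Put $d\nu=\frac2\pi u^{-2}du$ on $(0,\infty)$, so that $\mathbb E|Z|=\int(1-\mathbb E\cos uZ)\,d\nu$.

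Call $d:[0,\infty)\to[0,\infty)$ *admissible* if it is continuous, subadditive and zero at $0$. We use three standard facts.

1. Admissibility is preserved by truncation at a constant, and by forming $(\sum_i a_id_i^2)^{1/2}$ with $a_i\ge0$.
2. It is preserved by composition with a continuous nondecreasing $g$ such that $g(0)=0$ and $g(\theta)/\theta$ is nonincreasing.
3. If $\varphi(u)=\mathbb Ee^{iuZ}$, then $\arccos\operatorname{Re}\varphi$ and $\arccos|\varphi|$ are admissible. These are the triangle inequalities for angles between the unit vectors $e^{iuZ}\in L^2$, and between the complex lines they span.

Let $\psi(y)=y+y^2/6$. For $y=1-\cos\theta$ and $\theta\in[0,\pi]$, the series $\theta^2/2=y+y^2/6+\cdots$ has positive coefficients. So $\psi(1-\cos\theta)/\theta^2$ is nonincreasing, and

$$\sqrt{\psi(1-T)}\ \text{ is admissible whenever }\arccos T\text{ is admissible.}\tag{2}$$

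**Lemma 1.** *Let $d$ be admissible, $p>0$, and $N(r)=r^p\int_{\{d>r\}}u^{-1-p}du$. Let $W\ge0$ be $C^1$ on $(0,\rho]$, with $W(r)/r^2$ nonincreasing and $\int_0^\rho NW\,dr/r<\infty$. Then*

$$\int_0^\rho NW'\,dr\ge N(\rho)W(\rho)\ge0.$$

*Proof.* Let $A_r=\{u\ge0:d(ru)\le r\}$, a closed set containing $0$. Rescaling and Fubini's theorem give

$$N(r)=\int_{A_r^c}u^{-1-p}du=(1+p)\int_0^\infty\big|[0,b]\setminus A_r\big|\,b^{-2-p}db.$$

For $\lambda=r/(r+s)$, subadditivity gives $\lambda A_r+(1-\lambda)A_s\subset A_{r+s}$. By the one-dimensional Brunn–Minkowski inequality,

$$|A_{r+s}\cap[0,b]|\ge\lambda|A_r\cap[0,b]|+(1-\lambda)|A_s\cap[0,b]|.$$

Hence $N(r+s)\le\lambda N(r)+(1-\lambda)N(s)$, which is an instance of the Milman–Rotem inequality. Thus $rN(r)\le sN(s)+(r-s)N(r-s)$ for $0<s<r$. Integrating over $s$ yields

$$r^2N(r)\le2\int_0^rsN(s)\,ds.\tag{3}$$

Put $V=W/r^2$. Multiply (3) by $-V'\ge0$ and integrate:

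$$-\int_0^\rho r^2NV'\,dr\le2\int_0^\rho sN(s)\big(V(s)-V(\rho)\big)ds.$$

Since $W'=2rV+r^2V'$, this gives $\int_0^\rho NW'\ge2V(\rho)\int_0^\rho sN(s)\,ds$. Apply (3) once more. □

For $j\ge2$, define

$$B_j=2j+\frac56+\frac1{6j+9},\qquad H_j(y)=(1-y)^j(1+B_jy)-1.$$

**Lemma 2.** *Let $T:[0,\infty)\to[0,1]$ be such that $\sqrt{\psi(1-T)}$ is admissible. Put $E_j=\int(1-T^j)d\nu$, and assume $E_1<\infty$. Then:*

*(a) $B_j(E_{j+1}-E_j)-E_j=\int H_j(1-T)\,d\nu\ge0$ for $j\ge2$;*

*(b) $E_4\ge\frac{128}{35}\,\nu\{T=0\}$.*

*Proof.* Let $M(y)=\nu\{1-T>y\}$. We apply Lemma 1 with $p=1$ and $d=\sqrt{\psi(1-T)}$, substituting $r=\sqrt{\psi(y)}$. Then $N(r)=\frac\pi2rM(y)$. Both choices of $W$ below are $O(r)$, so the integrability condition follows from $\int_0^1M=E_1<\infty$.

(a) The identity is immediate. For the inequality, set $J=2j+3$, $\beta=\frac56+\frac1{3J}$, $\alpha=\frac7{36J}$, and

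$$U(y)=(1-y)^j\,\frac{1+\alpha y}{1+y/6}.$$

Since $\alpha<1/6$, the function $U$ is nonnegative and nonincreasing on $[0,1]$. Lemma 1 with $W=rU(y)$ gives

$$\int_0^1M\,(\psi'U+2\psi U')\,dy\ge0.\tag{4}$$

Differentiation gives $\psi'U+2\psi U'=(1-y)^{j-1}(1-yQ(y))$, where

$$Q(y)=(1+\alpha y)\Big(2j+\frac7{6+y}\Big)-3\alpha+2\alpha y.$$

On $[0,1]$ we have $\frac7{6+y}\ge\max(1,\frac76-\frac{7y}{36})$. Therefore $Q\ge2j+\frac76-\frac7{12J}$. On the other hand,

$$H_j'(y)=(j+\beta)(1-y)^{j-1}(1-yQ_0),\qquad Q_0=2j+\frac76-\frac1{3J}-\frac{\beta(1-\beta)}{j+\beta}.$$

Since $J\ge7$,

$$4J\beta(1-\beta)-(j+\beta)=\frac{J^2-4J-14}{18J}>0,$$

and so $Q_0\le Q$. Hence $H_j'\ge(j+\beta)(\psi'U+2\psi U')$. Now (4) gives $\int H_j(1-T)d\nu=\int_0^1MH_j'\,dy\ge0$.

(b) Take $W=\int_0^y4(1-z)^3\psi(z)^{-1/2}dz$. Then $dW/dr=8(1-y)^3/\psi'(y)$ decreases, so $W/r^2$ decreases. Let $\rho\uparrow\sqrt{\psi(1)}$ in Lemma 1, and use $\psi(z)\le z\psi(1)$:

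$$E_4=\int_0^14(1-y)^3M\,dy\ge\nu\{T=0\}\int_0^14(1-z)^3z^{-1/2}dz=\tfrac{128}{35}\,\nu\{T=0\}.\qquad\square$$

The next lemma handles the oscillation between odd and even indices.

**Lemma 3.** *Let $2\le k<l$. Let $F_j,E_j,G_j\ge0$ for $k\le j\le l$, with $F_j$ nondecreasing and $G_j$ nonincreasing. Suppose that:*

*(i) for $k\le j<l$, the increment $E_{j+1}-E_j$ is at least $E_j/(2j+1)$, and at least $E_j/(2j+\frac78)$ if $j\ge4$;*

*(ii) $|F_j-E_j+(-1)^jG_j|\le\xi:=10^{-4}E_k/k^2$ for $k\le j\le l$;*

*(iii) if $k$ is odd, then $G_k-G_{k+1}\le0.12\,E_{k+1}/(k+1)$.*

*Then $F_l\ge\lambda F_k$, where $\lambda=\sqrt{l/(k+1)}$.*

*Proof.* For even $j$, (ii) and $G_l\le G_j$ give

$$F_l-F_j\ge E_l-E_j-2\xi.\tag{5}$$

**Case 1: $k$ is even.** We have $(2j+2)^2(j+\frac13)-(2j+1)^2(j+\frac43)=j/3\ge0$. So (i) telescopes to

$$E_l\ge\sqrt{\frac{l+1/3}{k+1/3}}\;E_k\ge\lambda\Big(1+\frac1{5k}\Big)E_k.\tag{6}$$

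By (5) and $F_k\le E_k+\xi$, we obtain $F_l-\lambda F_k\ge E_l-\lambda E_k-2\lambda\xi\ge0$.

**Case 2: $k$ is odd.** Put $K=k+1\ge4$. If $l=K$, the claim is just $F_K\ge F_k$, so assume $l>K$. By (i), $E_k\le(1-\frac1{2K})E_K$. Together with (ii) and (iii), this gives

$$F_k\le\frac{F_k+F_K}2\le\Big(1-\frac{0.19}K\Big)E_K+\xi.\tag{7}$$

For $j\ge K$, put $a_j=E_j/(2j+\frac78)$, $\Delta_j=\sqrt{j+1}-\sqrt j$ and $z=1/(j+1)$. Then

$$\frac{\Delta_{j+1}}{\Delta_j}=\frac{1+\sqrt{1-z}}{1+\sqrt{1+z}}\le\frac{2-z/2}{2+z/2-z^2/8}\le\frac{2-z/8}{2+7z/8}=\frac{2j+15/8}{2j+23/8}.$$

By (i), $a_j/\Delta_j$ is therefore nondecreasing. Summing $E_{j+1}-E_j\ge a_j$, and using $\sqrt{K(K+1)}\ge K+\frac12-\frac1{8K}$, we get

$$E_l-E_K\ge(\lambda-1)\frac{K+\sqrt{K(K+1)}}{2K+7/8}E_K\ge(\lambda-1)\Big(1-\frac3{16K}\Big)E_K.\tag{8}$$

Finally, $\lambda-1\ge\frac1{3K}$ and $\xi\le2\cdot10^{-4}E_K/K^2$. Combining (5), (7) and (8),

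$$F_l-\lambda F_k\ge F_l-F_K-(\lambda-1)F_k\ge(\lambda-1)\Big(\frac{E_K}{400K}-7K\xi\Big)\ge0.\qquad\square$$

### A.2 Proof of Theorem 1

*Proof.* Two observations apply to both random and fixed $\boldsymbol x$. First, the sums in (1) form a martingale, so $F_j$ is nondecreasing. Second, we may replace $x_{\pi(i)}$ by $|x_{\pi(i)}|$ in (1) and apply Jensen's inequality given the signs. With Szarek's bound $\mathbb E|\sum_{i\le l}\varepsilon_i|\ge\sqrt{l/2}$, this gives $F_l\ge\sqrt{l/2}\,F_1$. This settles $k=1$ in both P1 and Theorem 2.

**Proof of P1:** Let $k\ge2$ and $\varphi(u)=\mathbb E\cos ux_1$. Put

$$E_j=\int(1-\varphi_+^j)\,d\nu,\qquad G_j=\int\varphi_-^j\,d\nu.$$

Then $F_j=\int(1-\varphi^j)d\nu=E_j-(-1)^jG_j$, so condition (ii) of Lemma 3 holds with no error. By (2), Lemma 2 applies to $T=\varphi_+$, and part (a) gives (i). For odd $k$ and $K=k+1\ge4$,

$$\max_{0\le z\le1}z^k(1-z)=\frac{(1-1/K)^{K-1}}K\le\frac{27}{64K}.$$

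Lemma 2(b) therefore gives

$$G_k-G_K\le\frac{27}{64K}\cdot\frac{35}{128}E_K<\frac{0.116}K E_K,\tag{9}$$

which implies (iii). Lemma 3 and (1) prove the inequality. The equality case follows from $\mathbb E|\sum_{i\le k}\varepsilon_i|=\mathbb E|\sum_{i\le k+1}\varepsilon_i|$ for odd $k$.

**Upper bounds in P2 and P3:** For even $k$, we have $F_l-F_k\ge E_l-E_k$ and $F_k\le E_k$. Hence $F_l/F_k\ge E_l/E_k$, and the first inequality of (6) gives the explicit bound in P2. Moreover,

$$\log(1+1/B_j)=\tfrac12\log(1+1/j)-\frac1{12j^2}+O(j^{-3}).$$

Summing over $k\le j<l$ gives $L_k/L_l\le1+\frac1{12k}+O(k^{-2})$, uniformly in the law and in $l$.

In P3, $\varphi=|\chi|^2$, where $\chi$ is the characteristic function of $h_1$. Lemma 2 applies to $T=|\chi|$, and for this choice $F_j=E_{2j}$. Both bounds thus hold with $k$ replaced by $2k$.

**Lower bounds in P2 and P3:** Let $x_1$ be symmetric, with all moments finite, variance $\sigma^2$ and excess kurtosis $\kappa$. Suppose that $\sup_{u\ge b}|\varphi(u)|<1$ for every $b>0$. We have

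$$k\log\varphi\Big(\frac u{\sigma\sqrt k}\Big)=-\frac{u^2}2+\frac{\kappa u^4}{24k}+O\Big(\frac{u^6}{k^2}\Big)\qquad(u\le k^{1/10}).$$

The range $u>k^{1/10}$ contributes $o(1/k)$ to $\int\big(e^{-u^2/2}-\varphi(u/(\sigma\sqrt k))^k\big)d\nu$. Consequently,

$$\frac{F_k}{\sqrt k}=\sigma\sqrt{\frac2\pi}\Big(1-\frac\kappa{24k}+o(1/k)\Big).$$

For $x_1=\varepsilon_1+aZ$ with $Z$ standard normal, $\kappa=-2/(1+a^2)^2$. For the difference of two independent copies, $\kappa$ is half of this. Letting $l\to\infty$, then $k\to\infty$, then $a\to0$ gives the constants $1/12$ and $1/24$. □

### A.3 Proof of Theorem 2

Fix a sufficiently small absolute constant $\delta>0$, and assume $l\le\delta^2n$. All implied constants are absolute.

For $\boldsymbol c\in[-1,1]^n$, let $\phi_j$ be the average of $\prod_{i\in I}c_i$ over all $j$-element sets $I$. Let $t=\phi_1$ be the mean of the entries, and $v=n^{-1}\sum_i(c_i-t)^2\le1-t^2$ their variance.

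**Lemma 4.** *(a) For $j\le l$, $|\phi_j-t^j|\le(|t|+2\delta)^j-|t|^j$.*

*(b) If $t\ge0.9$, then $\phi_0,\dots,\phi_l$ are positive, and the ratios $q_j=\phi_j/\phi_{j-1}$ satisfy*

$$0.99\,jv/n\le t-q_{j+1}\le1.2\,jv/n\qquad(0\le j<l).$$

*Proof.* (a) Put $a_i=c_i-t$. Since $\sum a_i=0$ and $\sum a_i^2\le n$, for complex $w$ we have

$$\prod_i|1+wa_i|^2=\prod_i\big(1+2a_i\operatorname{Re}w+a_i^2|w|^2\big)\le e^{n|w|^2}.$$

Cauchy's estimate on the circle $|w|^2=b/n$, together with $\binom nb\ge(n/b)^b$, gives $|\phi_b(\boldsymbol a)|\le(eb/n)^{b/2}\le(2\delta)^b$ for $1\le b\le l$. Insert this into $\phi_j=\sum_b\binom jbt^{j-b}\phi_b(\boldsymbol a)$.

(b) Consider a list of length $n'$, with mean $t'$ and variance $v'$, and let superscripts denote deleted entries. Comparing monomials gives the classical identities

$$\phi_j=\Big(1-\frac j{n'}\Big)\phi_j^{(a)}+\frac j{n'}c_a\phi_{j-1}^{(a)},\tag{10}$$

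$$t'\phi_j-\phi_{j+1}=\frac j{(n'-1)n'^2}\sum_{a<b}(c_a-c_b)^2\phi_{j-1}^{(a,b)}.\tag{11}$$

We claim, for $1\le j\le l$, that every list obtained from $\boldsymbol c$ by at most $2(l-j)$ deletions has $q_1,\dots,q_j\in[\frac12,1]$. All these lists have $t'=t+O(\delta^2)$, which proves the claim for $j=1$.

Assume the claim for some $j<l$, and take a list with at most $2(l-j-1)$ deletions. The claim covers this list and its sublists with one or two further deletions. Two applications of (10) thus give $\phi_{j-1}^{(a,b)}=(1+O(\delta^2))\phi_{j-1}$, which is trivial when $j=1$. Since $\sum_{a<b}(c_a-c_b)^2=n'^2v'$, identity (11) gives

$$t'-q_{j+1}=(1+O(\delta^2))\,\frac{jv'}{n'q_j}.\tag{12}$$

The right side is nonnegative and $O(\delta^2)$, which completes the induction. For $\boldsymbol c$ itself, we now have $q_j=t+O(\delta^2)$, and (12) proves (b). □

*Proof of Theorem 2.* We may assume $k\ge2$. Take $c_i=\cos ux_i$, so that $\phi_j,t,v$ are functions of $u$ and $F_j=\int(1-\phi_j)d\nu$. Define

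$$f_j=\begin{cases}\phi_j,&t\ge0.9,\\ t_+^j,&t<0.9,\end{cases}\qquad g_j=\begin{cases}(-1)^j\phi_j,&t\le-0.9,\\ t_-^j,&t>-0.9,\end{cases}$$

and put $E_j=\int(1-f_j)d\nu$ and $G_j=\int g_j\,d\nu$. By Lemma 4(b) applied to $\pm\boldsymbol c$, both $f_j$ and $g_j$ are nonincreasing in $j$, with $0\le f_j\le t_+^j$ and $0\le g_j\le t_-^j$. In particular,

$$\nu\{t<0.9\}\le10E_j\qquad(1\le j\le l).\tag{13}$$

We verify the three conditions of Lemma 3.

**Condition (i).** Fix $k\le j<l$, and put $w=v/n$. Define $Y\ge0$ and $T$ by

$$\psi(Y)=\psi(1-t)+0.9jw,\qquad T=(1-Y)_+.$$

With $\tau=5.4j/n\le1$, we can rewrite the first equation as

$$\psi(Y)=(1-\tau)\,\psi(1-t)+\frac\tau n\sum_i\psi(1-c_i).$$

The function $t$ and all the $c_i$ are real characteristic functions. By (2) and fact 1, $\sqrt{\psi(1-T)}$ is admissible. Also $1-T=O_{\boldsymbol x}(u^2)$, so Lemma 2(a) gives $\int H_j(1-T)d\nu\ge0$. We compare this integral with

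$$B_j(E_{j+1}-E_j)-E_j=\int D_j\,d\nu,\qquad D_j=f_j+B_j(f_j-f_{j+1})-1.$$

Where $t\ge0.9$, we have $1\le\psi'\le1.1$ on $[1-t,Y]$, and hence $0.8jw\le t-T\le0.9jw$. Lemma 4(b) gives $q_{j+1}\le T$. It also gives, for $0\le i<j$,

$$q_{i+1}q_{j-i}\ge t^2-1.2\,tjw\ge(t-0.8jw)^2\ge T^2.$$

Multiplying over $i$ shows that $\phi_j\ge T^j$. Therefore

$$D_j=\phi_j\big(1+B_j(1-q_{j+1})\big)-1\ge H_j(1-T).$$

Where $t<0.9$, we have $D_j=H_j(1-t_+)$ and $0\le t_+-T\le\delta^2$. By the mean value theorem, $D_j\ge H_j(1-T)-O(\delta^2j^2\,0.9^j)$.

Integrating and using (13),

$$B_j(E_{j+1}-E_j)\ge\big(1-O(\delta^2/j)\big)E_j.$$

This implies (i) for small $\delta$, because $B_j\le2j+0.9$ for $j\ge2$ and $B_j\le2j+\frac78-0.01$ for $j\ge4$.

**Condition (ii).** The function $\phi_j-f_j-(-1)^jg_j$ vanishes where $|t|\ge0.9$, and equals $\phi_j-t^j$ elsewhere. By Lemma 4(a) and (13),

$$|F_j-E_j+(-1)^jG_j|\le20\,\delta j\,(0.95)^{j-1}E_k.$$

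For small $\delta$, this is at most $10^{-4}E_k/j^2\le10^{-4}E_k/k^2$ for all $k\le j\le l$.

**Condition (iii).** Let $k$ be odd and $K=k+1$. Lemma 4(b) for $-\boldsymbol c$, together with $v\le2(1-|t|)$, gives

$$g_k-g_K\le(1+3\delta^2)\,t_-^k(1-t_-).$$

Lemma 2(b) for $t_+$ gives $E_K\ge\int(1-t_+^4)d\nu\ge\frac{128}{35}\nu\{t\le0\}$. As in (9), we obtain $G_k-G_K\le0.116(1+3\delta^2)E_K/K\le0.12E_K/K$.

Lemma 3 now proves the theorem with $c_0=\delta^2$. □

### A.4 Proof of Theorem 3

*Proof.* For $0<p<2$, we have $\mathbb E|Z|^p=C_p\int_0^\infty(1-\mathbb E\cos uZ)u^{-1-p}du$ with $C_p>0$.

Suppose that $\sqrt\Psi$ is admissible and that $\int(1-e^{-\Psi})u^{-1-p}du<\infty$. Put

$$H(r)=r^2e^{-r^2}-\frac p2\big(1-e^{-r^2}\big),\qquad W(r)=r^{2-p}e^{-r^2}.$$

Then $H'=r^pW'$, and $W/r^2$ decreases. The assumed finiteness is exactly the integrability condition of Lemma 1. Letting $\rho\to\infty$ there gives

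$$\int_0^\infty\Big(\Psi e^{-\Psi}-\frac p2\big(1-e^{-\Psi}\big)\Big)\frac{du}{u^{1+p}}=\int_0^\infty NW'\,dr\ge0.\tag{14}$$

**Proof of P5:** Write $\mathbb Ee^{iuX_t}=e^{-t\Psi(u)}$. By the Lévy–Khintchine formula, $\Psi(u)=au^2+\int2\sin^2(uz/2)\,\Pi(dz)$. Minkowski's inequality shows that $\sqrt\Psi$ is admissible. Let $F(t)=\mathbb E|X_t|^p$. Applied to $t\Psi$, inequality (14) reads $tF'(t)\ge\frac p2F(t)$, which is P5.

**Proof of P4:** Put $z_i=s(1-\cos ux_i)$ and $\Psi_s=-\sum_i\log(1-z_i)$. Then

$$\mathbb E\|\boldsymbol{Rx}\|_p^p=m(ms)^{-p/2}F(s),\qquad F(s)=C_p\int_0^\infty\big(1-e^{-\Psi_s}\big)u^{-1-p}du.$$

For almost every $u$, we have $s\,\partial_s\Psi_s=\sum_iz_i/(1-z_i)>\Psi_s$. Differentiation under the integral is justified by $\partial_s\Psi_s=O_{\boldsymbol x}(\min(u^2,1))$. So (14) gives $sF'(s)>\frac p2F(s)$, provided $\sqrt{\Psi_s}$ is admissible.

By facts 1–3, it suffices to show that $-\log(1-z)/\theta^2$ is nonincreasing on $(0,\pi]$, where $z=s(1-\cos\theta)$. After differentiation, this is the inequality

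$$\frac\theta2\cot\frac\theta2\le-\frac{(1-z)\log(1-z)}z=1-\sum_{i\ge1}\frac{z^i}{i(i+1)}.\tag{15}$$

Let $w=\sin^2(\theta/2)$. Since $s\le1/3$, we have $z\le2w/3$. The right side of (15) is therefore at least

$$1-\frac w3-\Big(\frac23-\frac{\log3}2\Big)w^2\ge1-\frac w3-0.12\,w^2.$$

For $w<1$, the left side equals $(1-w)\sum_{i\ge0}\frac{(2i)!!}{(2i+1)!!}w^i$. The coefficients $1,\frac23,\frac8{15},\dots$ decrease, so this is at most $1-\frac w3-\frac2{15}w^2$. Since $\frac2{15}>0.12$, inequality (15) follows, with $w=1$ covered by continuity. □
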